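# The Query Complexity of Tuning Greedy Power Density Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy Power Density maximizes a monotone submodular function under a knapsack constraint by ranking elements by marginal gain over cost to the power θ. For costs in [1, r] and a large budget b, its known guarantee is largest at θ = 1, where it tends to 1 − 1/e. We determine how many value queries it takes to choose an exponent that does better, measured against the best exponent for the instance. For a fixed finite set of at least two costs, small ε and large b, the ratio 1 − 1/e + ε takes $2^{\Theta(\varepsilon^{1/3}b)}$ queries, up to a factor n, the number of elements. For arbitrary costs with r > 1 fixed, large b and n at least a large power of b, a ratio α ∈ (1 − 1/e, 1) takes $n^{(1-(1-\alpha)e^{1/r}\pm o(1))b}$ queries. The upper bounds are deterministic, and the lower bounds hold for randomized algorithms.

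## Introduction

Let V be an ordered set of n elements with costs in [1, r], let b be a budget, and let f be monotone and submodular with f(∅) = 0. The *θ-score* of v at a set S is $f(v\mid S)/c(v)^\theta$. Greedy Power Density repeatedly adds the element of largest θ-score among those that fit, with ties going to the earliest element. Write G(θ) for the value of its output, and let $G^*:=\max_{\theta\in[0,1]}G(\theta)$.

Theorem A.9 of [1] gives a guarantee that tends to $1-\exp(-r^{\theta-1})$ as b grows. Its corollaries choose θ from r and b alone. The natural next step is to choose θ after inspecting f, and we ask how far this can go.

A *tuner* knows V, c and b, queries values of f, and returns an exponent θ ∈ [0, 1]. It has *ratio* α if $\mathbb E\,G(\theta)\ge\alpha G^*$ on every instance. Only queries are counted.

**THEOREM 1.** *Let C be a finite set of costs with minimum 1 and maximum r > 1. There are Γ, ε₀ > 0, depending only on C, such that the following hold for 0 < ε ≤ ε₀ and b ≥ b₀(C, ε).*

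1. *For costs in C, a deterministic tuner has ratio 1 − 1/e + ε and makes at most $n\,2^{\Gamma\varepsilon^{1/3}b}$ queries.*
2. *Every randomized tuner with this ratio needs $2^{\varepsilon^{1/3}b/(3r)}$ queries, even for costs in {1, r} and n = O(b).*

**THEOREM 2.** *Fix r > 1 and α ∈ (1 − 1/e, 1). Put $\tau:=1-(1-\alpha)e^{1/r}$ and fix 0 < ε < τ. Let b ≥ b₀(r, α, ε) and $n\ge(2b)^{4/\varepsilon}$, and consider instances with at most n elements and costs in [1, r].*

1. *A deterministic tuner has ratio α and makes at most $n^{(\tau+\varepsilon)b}$ queries.*
2. *Every randomized tuner with ratio α needs $n^{(\tau-\varepsilon)b}$ queries.*

The cube root arises as follows. To hide a good exponent at distance about ν from 1, an adversary uses a prefix of cost about νb that mixes two costs. The densities in this prefix must then differ by Θ(ν). The resulting variance of order ν³ is what the run with θ = 1 gains over 1 − 1/e.

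**Earlier work.** The scaled-cost rule goes back to Lin and Bilmes [2]. Baliga, Xie and Byju [3] show that every fixed θ ≠ 1 has ratio 0 when r is unbounded. Gupta and Roughgarden [4] study tuning the same exponent for additive objectives, where trying O(n²) exponents suffices. Exponentially many behaviors of a one-parameter family are known for clustering [5], and Sharma [6] studies the complexity of configuring other algorithm families.

Nemhauser and Wolsey [7] determined the trade-off between queries and ratio for finding a *set* under a cardinality constraint. We borrow their ideas of enumerating prefixes and hiding one set among many. Lemma A.2 is a stability version of the bounding function of Kulik, Schwartz and Shachnai [8]. Elements that wear down an optimal solution are standard in bad examples for greedy [3, 8].

## A Analysis of Exponent Search

Fix an exponent θ* with G(θ*) = G* > 0. Let O = (o₁, …, o_l) be its run, and let $\rho_j:=f(o_j\mid o_1,\dots,o_{j-1})/c(o_j)$. The scores $\rho_jc(o_j)^{1-\theta^*}$ are nonincreasing, because each later element also fitted earlier, with at least as large a gain. For a prefix S of O, put $W(S):=\sum_{v\in S}c(v)^{\theta^*}$.

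**LEMMA A.1.** *Started from a prefix S of O, the greedy rule with any θ ∈ [0, 1] ends at a set T with*

$$1-\frac{f(T)}{G^*}\le\Big(1-\frac{W(S)}b\Big)\exp(-r^{\theta-1})+\frac{r^2}b. \tag{1}$$

PROOF. Write W = W(S), B = b − c(S) and $\gamma=r^{\theta-1}$. We may assume B > 0. If S ≠ ∅ and s is its last score, then f(S) ≥ sW and G* − f(S) ≤ sB. Hence

$$G^*-f(S)\le G^*\,\frac{B}{W+B},$$

which also holds for S = ∅.

Consider a later set T′ with f(T′) < G* and remaining budget at least r. All elements of O∖T′ fit, and $\sum_{v\in O\setminus T'}c(v)^\theta\le B$. By submodularity, the next element u has score at least (G* − f(T′))/B. Since $c(u)^\theta\ge\gamma c(u)$, this step multiplies the gap to G* by at most exp(−γc(u)/B).

Unless the gap closes, such steps cost at least (B − r)₊ in total. Together they multiply the gap by at most $e^{-\gamma}+r/B$. Now (1) follows from b/r ≤ W + B ≤ b. □

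Taking S = ∅ and θ = 1 shows that the ratio 1 − 1/e − r²/b needs no queries.

**LEMMA A.2.** *Let ε ≤ 1/64, b ≥ r/ε and G(1) < (1 − 1/e + ε)G\*. Scale f so that G\* = b. For every z ∈ (0, 1/2], at most 12εb/z² indices j satisfy |ln ρ_j| ≥ z.*

PROOF. Let the random variable ρ equal ρ_j with probability c(o_j)/b, and 0 with the remaining probability. Then Eρ = 1. For λ > 0 define

$$\Phi(\lambda):=\mathbb E(\rho-\lambda)_+,\qquad \Psi(\lambda):=\mathbb E\big(\ln(\rho/\lambda)\big)_+ .$$

Let T₀ = ∅, T₁, … be the run with θ = 1. Define λ_t ∈ (0, max ρ] by bΦ(λ_t) = f(T_t).

Suppose that T_t leaves budget at least r. The nonempty set A = {o_j : ρ_j ≥ λ_t} satisfies

$$f(A)\ge\sum_{o_j\in A}\rho_jc(o_j)=f(T_t)+\lambda_tc(A).$$

So the next element u has density at least λ_t. Consequently,

$$\Psi(\lambda_{t+1})-\Psi(\lambda_t)=\int_{\lambda_{t+1}}^{\lambda_t}\frac{\Pr(\rho>y)}y\,dy\ge\frac{\Phi(\lambda_{t+1})-\Phi(\lambda_t)}{\lambda_t}\ge\frac{c(u)}b .$$

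Summing these inequalities, the final value λ of λ_t satisfies Ψ(λ) ≥ 1 − r/b ≥ 1 − ε. Since (ln y)₊ ≤ y/e, we also have Ψ(λ) ≤ 1/(eλ). Thus λ ≤ 1/2.

Put w := E min(ρ, λ) = 1 − G(1)/b, so that 1/e − ε < w ≤ λ. For ρ′ := max(ρ, λ) we have Eρ′ = 1 + λ − w and E ln ρ′ = Ψ(λ) + ln λ. The function y − ln y decreases on (0, 1], so

$$\mathbb E[\rho'-1-\ln\rho']\le\lambda-\ln\lambda-w-1+\varepsilon\le-\ln(ew)+\varepsilon\le4\varepsilon .$$

If |ln ρ| ≥ z, then |ln ρ′| ≥ z, and hence ρ′ − 1 − ln ρ′ ≥ z²/3. By Markov's inequality, the elements in question cost at most 12εb/z² in total. Each costs at least 1. □

The *cost word* of a run is the sequence of its costs. For a finite cost set C, fix g ∈ (0, 1] such that distinct costs in C differ by a factor of at least $e^g$.

**LEMMA A.3.** *Assume the hypotheses of Lemma A.2, with costs in C and δ := 1 − θ\* > 0. Then the cost word of O becomes nonincreasing after deleting at most 48εb/(gδ)² letters.*

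PROOF. Apply Lemma A.2 with z = gδ/2 and delete the exceptional indices. For remaining indices j < j′, monotonicity of the scores gives

$$\delta\ln\frac{c(o_{j'})}{c(o_j)}\le\ln\frac{\rho_j}{\rho_{j'}}<g\delta .$$

By the choice of g, c(o_{j′}) ≤ c(o_j). □

Comparisons between elements of equal cost do not depend on θ. So a cost word determines the only possible prefix having that word. With O(nb) queries we can find this prefix, find all exponents whose runs start with it, and evaluate G at one of them.

**THEOREM A.4 [Theorem 1(1)].** *For costs in C, ε ≤ 1/64 and large b, the ratio 1 − 1/e + ε is achievable deterministically with $n\,2^{O_C(\varepsilon^{1/3}b)}$ queries.*

PROOF. Assume b ≥ r²/ε, and let L = |C|. For $0\le i\le\lceil\log_2\varepsilon^{-1/3}\rceil$, put

$$\delta_i:=2^i\varepsilon^{1/3},\qquad t_i:=(1+2\ln r)\delta_i,\qquad N_i:=\lceil t_ib\rceil,\qquad k_i:=\frac{192\,\delta_0b}{g^24^i}.$$

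Let 𝒲₀ contain all words of length at most N₀. For i ≥ 1, let 𝒲_i contain the words of length at most N_i that become nonincreasing after at most k_i deletions.

For each i and each word in 𝒲_i, the tuner evaluates one exponent θ ≥ 1 − δ_i in [0, 1] whose cost word starts with that word, if there is one. It also evaluates θ = 1. It returns the best exponent evaluated.

*Ratio.* We may assume G(1) < (1 − 1/e + ε)G*. Take the least i with 1 − θ* ≤ δ_i. Let S be the shortest prefix of O of cost at least t_i b, or all of O if there is none. Then |S| ≤ N_i. The cost word of S lies in 𝒲_i: for i ≥ 1 this follows from Lemma A.3 and 1 − θ* > δ_i/2. So the tuner evaluates some θ ≥ 1 − δ_i whose run starts with S.

If S = O, this run has value G*. Otherwise t_i ≤ 1. With $\gamma:=r^{-\delta_i}\ge1-\delta_i\ln r$, we have

$$W(S)\ge\gamma t_ib,\qquad \gamma(1+t_i)\ge1+t_i-2\delta_i\ln r=1+\delta_i .$$

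By (1), the relative gap is at most

$$e^{-\gamma(1+t_i)}+\varepsilon\le e^{-1-\delta_0}+\varepsilon\le 1/e-\varepsilon,$$

where the last step uses ε = δ₀³ and δ₀ ≤ 1/4.

*Queries.* We have $|\mathcal W_0|\le(L+1)^{N_0}$. For i ≥ 1, choose the nonincreasing word and then the deleted positions and letters. This gives

$$|\mathcal W_i|\le(N_i+1)^L\sum_{j\le k_i}\binom{N_i}jL^j\le(N_i+1)^L\,2^{ik_i}(1+L2^{-i})^{N_i}.$$

Both $ik_i$ and $N_i2^{-i}$ are $O_C(\delta_0b)$, uniformly in i. The remaining factors are polynomial in b and are absorbed when b is large. □

**THEOREM A.5 [Theorem 2(1)].** *In the setting of Theorem 2, the ratio α is achievable deterministically with $n^{(\tau+\varepsilon)b}$ queries.*

PROOF. Put k := ⌈(τ + ε/2)b⌉. For every sequence of at most k elements, evaluate one exponent whose run starts with it, if there is one. This takes $O(n^{k+1}b)$ queries.

If |O| ≤ k, one of these runs is O. Otherwise, one of them starts with the first k elements S of O. Since W(S) ≥ k and $r^{\theta-1}\ge1/r$, its relative gap is at most $(1-\tau-\varepsilon/2)e^{-1/r}+r^2/b$. For large b this is at most 1 − α. □

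**COROLLARY A.6.** *Suppose the algorithm may return any feasible set instead of an exponent. For large b, the query bounds of Theorems A.4 and A.5 then improve to $n\,2^{O_C(\varepsilon b)}$ and $n^{(1-e(1-\alpha)+\varepsilon)b}$.*

PROOF. Enumerate prefixes of at most k elements, by cost words in the first case, and complete each with θ = 1. By (1), the relative gap is at most (1 − k/b)/e + r²/b. Take k = ⌈2eεb⌉ and k = ⌈(1 − e(1 − α) + ε/2)b⌉, respectively. □

## B Analysis of Traps

Both lower bounds start from a function f₀ with many tied runs at one exponent θ₀ ∈ (0, 1). A small perturbation then assigns these runs to different exponents. Put $R:=r^{\theta_0}$ and

$$f_\xi(S):=f_0(S)+\xi\Big(1-\prod_{v\in S}\Big(1-\frac{c(v)^{\theta_0}}{2R}\Big)\Big),\qquad\xi>0 .$$

At each set, the added term raises all θ₀-scores by the same amount. It also makes the marginal gains strictly positive and strictly diminishing. Hence f_ξ + h is monotone and submodular whenever max |h| is small enough.

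**DEFINITION B.1 (TRAP).** Consider an instance with objective f₀ whose first two elements u and z cost 1 and r, and both have the largest θ₀-score at ∅. Let Λ₁, …, Λ_k (sets of *letters*) and P, F, E (nonempty lists) be disjoint parts of V∖{u, z}. Let K₁, …, K_N be distinct lists in Λ₁ × ⋯ × Λ_k, called *keys*. These data form an *(N, β)-trap of value Z* if:

1. The letters within each Λ_j have distinct costs, each key starts with a letter of cost less than r, and all elements of E cost r.
2. The concatenated lists zK_iP, zK_iF and zE are feasible. Under f₀, each of their elements has, at its turn, the largest θ₀-score of all unselected elements.
3. f₀(zK_iP) ≥ Z, while every feasible superset of zK_iF or zE has f₀-value less than βZ.
4. For all sufficiently small ξ, every run on f_ξ with θ ∈ [θ₀, 1] ends with f₀-value less than βZ.

**LEMMA B.2.** *Given such a trap, number the keys in lexicographic order of their cost words. There are η ∈ (0, θ₀) and monotone submodular functions $f^{(0)},\dots,f^{(N)}$, vanishing at ∅, such that for 1 ≤ i ≤ N:*

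*(a) $f^{(i)}$ and $f^{(0)}$ differ only on sets whose letters are exactly those of K_i.*

*(b) On $f^{(i)}$, we have G(θ) ≥ Z in the interior of $I_i:=[\theta_0-i\eta/N,\ \theta_0-(i-1)\eta/N]$, and G(θ) < βZ outside I_i.*

PROOF. Fix i ∈ {0, …, N}. For 1 ≤ j ≤ N, let *path j* be zK_jP if j = i, and zK_jF otherwise. Let path N + 1 be zE. The nonempty prefixes of these paths form a tree rooted at {z}.

Each element has the same position in all paths containing it. So we may identify prefixes with sets, and if S and S + v are both nodes, then S + v is a child of S.

*The perturbation.* Let the children of a node S add the elements v₁, …, v_t, in increasing order of cost. The paths through these children form consecutive blocks of indices, in the same order. For a < t, let y_a := jη/N, where j is the last path through v_a. Define

$$\Delta(S,v_t):=2\eta\ln r,\qquad\Delta(S,v_a):=\Delta(S,v_{a+1})+y_a\ln\frac{c(v_{a+1})}{c(v_a)} .$$

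All these numbers lie in [2η ln r, 3η ln r]. Set h({z}) = 0, set h = 0 off the tree, and put

$$h(S+v_a):=h(S)+f_\xi(v_a\mid S)\big(e^{\Delta(S,v_a)}-1\big).$$

Let $f^{(i)}:=f_\xi+h$. We have h ≥ 0, and h → 0 as η → 0.

Choose ξ and then η small enough for all i simultaneously. Then each $f^{(i)}$ is monotone and submodular, and f₀(S) < βZ implies $f^{(i)}(S)<\beta Z$. The index i affects h only below the node zK_i, which proves (a).

*Exponents θ ≥ θ₀.* The run first takes u. Since h vanishes on singletons and on all sets containing u, this is also the run on f_ξ. Condition 4 bounds its value.

*Exponents θ = θ₀ − x with x > 0.* The run first takes z. At a node S, let σ be the largest θ₀-score under f_ξ. By Condition 2, the θ-score of a child element v_a is

$$\sigma\exp\big(x\ln c(v_a)+\Delta(S,v_a)\big).$$

Any other element v has h(S + v) = 0, so its θ-score is at most σr^x.

If x ≤ η, every child beats every other element. Moreover, v_a beats v_{a+1} when x < y_a and loses to it when x > y_a. Thus the run follows path j when θ is in the interior of I_j. When x = jη/N, it follows path j or path j + 1.

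If x > η, the run follows zE, because at each node of that path the child of cost r beats all other elements. Condition 3 now gives (b). □

**LEMMA B.3.** *If an (N, β)-trap exists, then a tuner making at most Q queries on instances with its ground set, costs and budget has ratio at most β + (Q + 2)/N.*

PROOF. Fix the random bits and run the tuner on $f^{(0)}$. Its queries have the letter sets of at most Q keys, and its output lies in at most two intervals I_i. For every other i, it behaves identically on $f^{(i)}$ and obtains less than βZ ≤ βG*. Averaging over the random bits and a uniform i proves the bound. □

Call a set function *residual* if it is nonnegative, nonincreasing and supermodular.

**LEMMA B.4.** *Sums and products of residual functions are residual.*

PROOF. The claim for sums is immediate. Adding v to S decreases a product φψ by

$$[\varphi(S)-\varphi(S+v)]\,\psi(S)+\varphi(S+v)\,[\psi(S)-\psi(S+v)].$$

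All four factors are nonnegative and nonincreasing in S. □

## C Corollaries of the Trap Bound

We now construct two traps. In each, f₀ is a modular function minus a residual function, up to a constant, so it is monotone and submodular by Lemma B.4. All θ₀-scores at ∅ will be at most 1. In particular, spending a leftover budget of O(r) adds only O(r) to the value. Limits are taken as b → ∞.

**LEMMA C.1.** *Let 0 < ν ≤ 1/6 and 3ν < 1 − 1/r. For large b there is an (N, 1 − 1/e + 4ν³)-trap with costs in {1, r}, with O(b) elements, and with $N\ge2^{\lfloor\nu b/r\rfloor-1}$.*

PROOF. Define

$$\ell:=\lfloor\nu b/r\rfloor,\qquad m:=\lfloor b-r-(1+r)\ell\rfloor,\qquad M:=m+\ell,\qquad\mu:=1-1/M,$$

$$J:=\Big\lceil M\ln\frac1{1-3\nu}\Big\rceil,\qquad R:=r\mu^{J-1},\qquad Z:=M+\ell R,\qquad H:=\mu^JM+\ell R .$$

Since R/r → 1 − 3ν, the pivot θ₀ := log_r R lies in (0, 1) for large b.

The elements of cost 1 are X = {x₁, …, x_{2ℓ}}, U = {u₀, …, u_{J−1}} and a list P of length m. The elements of cost r are z, Y = {y₁, …, y_{2ℓ}}, and lists D, E, F of lengths ⌈b⌉, ⌊b/r⌋ − 1 and ⌊m/r⌋. The order of V starts with u = u₀, then z, the rest of U, and D.

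For a set S, put

$$x:=(\ell-|S\cap X|)_+,\qquad y:=(\ell-|S\cap Y|)_+,\qquad p:=m-|S\cap P|,$$

$$d:=(1-R/H)^{|S\cap D|},\qquad a:=\mu^Jd+\sum_{u_j\notin S}\mu^j/M .$$

These are residual functions, and a = 1 at S = ∅. Define

$$f_0(S):=R\,\mathbf 1[z\in S]+Z-(1-R/Z)^{|S\cap E|}\Big[a\big(x+p(1-R/m)^{|S\cap F|}\big)+Ryd\Big].$$

At a set S ⊆ U ∪ D ∪ {z}, the marginal gains are as follows.

| Element | u_j | X, P | D, Y | F | E | z |
|---|---|---|---|---|---|---|
| Gain | μ^j | a | Rd | Ra | R(Ma + ℓRd)/Z | R |

So all θ₀-scores at ∅ are at most 1, with equality for u₀ and z.

Let Λ_j := {x_j, y_j}. The keys are the lists that start with x₁ and have ℓ letters of each cost. There are $\binom{2\ell-1}{\ell}\ge2^{\ell-1}$ of them, and Condition 1 holds.

*Condition 2.* The lists are feasible by the choice of their lengths. Every element of zK_iP has θ₀-score 1 at its turn, which is maximal by submodularity. The first element of E has score 1 after z, and each element of E scales all remaining gains by the same factor. After a key we have x = y = 0, so the same reasoning applies to F.

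*Condition 3.* We have f₀(zK_iP) = R + Z and Z/b → 1 − 3ν². The lists zE and zK_iF leave budget O(r). Their values of 1 − f₀/Z tend respectively to

$$\exp\Big(-\frac{1-3\nu}{1-3\nu^2}\Big)\ge\frac1e\qquad\text{and}\qquad\frac{1-\nu-\nu/r}{1-3\nu^2}\,e^{-1+3\nu}\ge\frac{(1-2\nu)(1+3\nu)}e\ge\frac1e .$$

*Condition 4.* Let θ ≥ θ₀. We claim that the run on f_ξ stays inside U ∪ D ∪ {z} as long as at least r budget remains.

The elements of U are taken in order. Suppose j of them have been taken, so that $a=\mu^j-\mu^J+\mu^Jd\le\mu^j$. An unused element of D is available, and it beats Y by the tie rule. It also beats E and F if a ≤ d. There are two cases.

- If j < J, then u_j beats X and P. If a > d, it also beats E and F. Indeed, under f₀ their θ₀-scores are at most a ≤ μ^j, and u_j is cheaper and earlier. Passing to f_ξ shifts all θ₀-scores equally.
- If j = J, then a = μ^J d ≤ d. Under f₀, the elements of X and P have score μ^J d, while those of D have θ-score at least Rd/r = μ^{J−1}d. This strict inequality survives for small ξ, uniformly in θ.

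This proves the claim. A set of j initial elements of U and i elements of D has value

$$M(1-\mu^j)+H\big(1-(1-R/H)^i\big).$$

Each element of U contributes at least R/r per unit cost, and each element of D contributes at most that. Subject to j + ri ≤ b, the value is therefore at most its value at j = J and i = ⌈(b − J)/r⌉. So the output T satisfies

$$Z-f_0(T)\ge H(1-R/H)^{\lceil(b-J)/r\rceil}-O(r).$$

Now H/b → 1 − 3ν, bR/H → r and J/b → −(1 − ν)ln(1 − 3ν). Divided by Z, the right side tends to

$$\frac{(1-3\nu)^\nu}{e(1-3\nu^2)}\ge e^{-1-9\nu^3}>\frac1e-4\nu^3 .$$

Here we used ln(1 − t) ≥ −t − t² for 0 ≤ t ≤ 1/2, and ln(1 − t) ≤ −t. □

**THEOREM C.2 [Theorem 1(2)].** *For ε ≤ min{1/64, (1 − 1/r)³/4} and large b, the ratio 1 − 1/e + ε requires $2^{\varepsilon^{1/3}b/(3r)}$ queries, even for costs in {1, r} and n = O(b).*

PROOF. Apply Lemma C.1 with $\nu=\varepsilon^{1/3}/2$, so that 4ν³ = ε/2. Lemma B.3 gives $Q\ge(\varepsilon/2)\,2^{\lfloor\nu b/r\rfloor-1}-2$. This exceeds the stated bound for large b. □

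With arbitrary costs, the letters can have nearly equal costs. The pivot can then move close to 0 without helping the run with θ = 1.

**LEMMA C.3.** *Let t ∈ (0, 1) and $\beta>\max\{1-1/e,\ 1-(1-t)e^{-1/r}\}$. For large b and every integer q ≥ 1, there is a $(q^k,\beta)$-trap with k = ⌊tb⌋, costs in [1, r] and kq + O(b) elements.*

PROOF. Choose θ₀ > 0 so small that $\gamma:=r^{\theta_0-1}$ satisfies $1-(1-t)e^{-\gamma}<\beta$. Put

$$m:=\lfloor b-r\rfloor-k-1,\qquad\omega:=(1+1/k)^{\theta_0},\qquad H:=k\omega+m,\qquad Z:=k+m .$$

Both H and Z are b − O(r).

Each Λ_j has q letters, of costs 1 + a/(kq) for a = 1, …, q. These costs are less than r for large b, which gives Condition 1. Every list in Λ₁ × ⋯ × Λ_k is a key, and each key costs at most k + 1.

The lists P and U have unit costs and lengths m and ⌈b⌉. The element z and the lists E and F have cost r, with |E| = ⌊b/r⌋ − 1 and |F| = ⌊m/r⌋. The order of V starts with some u ∈ U, then z, then the rest of U.

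With an empty maximum read as 0, define

$$x:=\sum_{j=1}^k\Big(\omega-\max_{v\in S\cap\Lambda_j}c(v)^{\theta_0}\Big),\qquad p:=m-|S\cap P|,$$

$$f_0(S):=R\,\mathbf 1[z\in S]+H-(1-1/H)^{|S\cap U|}(1-R/H)^{|S\cap E|}\big[x+p(1-R/m)^{|S\cap F|}\big].$$

All θ₀-scores at ∅ equal 1.

*Condition 2.* The lists are feasible, and zK_iP and zE are handled as in Lemma C.1. After zK_i and j elements of F, the elements of F and P have θ₀-score s := (1 − R/m)^j. For large b we have s ≥ 1/4 ≥ 1/k. Letters have score at most ω − 1 ≤ 1/k ≤ s. Since x ≤ 1, the elements of U and E have score at most (1 + ms)/H ≤ s. So the next element of F has the largest score.

*Condition 3.* We have f₀(zK_iP) ≥ Z. The lists zE and zK_iF leave budget O(r). Their values divided by Z tend to $1-e^{-\gamma}$ and $1-(1-t)e^{-\gamma}$, both less than β.

*Condition 4.* At subsets of U ∪ {z}, all unselected elements other than z have the same θ₀-score. Among them, those of U are cheapest and earliest. So for θ ≥ θ₀ the run stays inside U ∪ {z}. Its f₀-value is at most

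$$R+H\big(1-(1-1/H)^b\big)=(1-1/e+o(1))Z .\qquad\square$$

**THEOREM C.4 [Theorem 2(2)].** *In the setting of Theorem 2, the ratio α requires $n^{(\tau-\varepsilon)b}$ queries.*

PROOF. Put t := τ − ε/2, and fix β < α satisfying the hypothesis of Lemma C.3. Take $q:=\lceil n/(2b)\rceil\ge n^{1-\varepsilon/4}$. For large b, the trap has at most n elements and $N\ge n^{(\tau-3\varepsilon/4)b-1}$ keys. Lemma B.3 gives $Q\ge(\alpha-\beta)N-2\ge n^{(\tau-\varepsilon)b}$. □

Together, Sections A and C give the following picture for large budgets. The last column is the upper bound of Corollary A.6.

| Costs | Target ratio against G* | Queries to find an exponent | Queries that suffice for a set |
|---|---|---|---|
| in [1, r] | fixed α < 1 − 1/e | none | one greedy run |
| fixed finite C, at least two costs | 1 − 1/e + ε | $2^{\Theta(\varepsilon^{1/3}b)}$, up to a factor n | $n\,2^{O(\varepsilon b)}$ |
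| in [1, r], with n as in Theorem 2 | fixed α ∈ (1 − 1/e, 1) | $n^{(1-e^{1/r}(1-\alpha)\pm o(1))b}$ | $n^{(1-e(1-\alpha)+o(1))b}$ |

For arbitrary costs, the coefficient of b in the exponent therefore jumps from 0 to $1-e^{1/r-1}$ as the target passes 1 − 1/e. In both lower bounds, the hidden exponent gives a (1 − o(1))-approximation of the true optimum.

The lower bounds use exact oracle values and exponentially short intervals of exponents. The results concern large b and do not determine the small-budget boundary of the 5/9 region in [1].
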